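# When a Self-Adaptive Algorithm for Proximal Split Feasibility Stops, and What It Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the terminating runs of the minimum-norm algorithm of Zhu and Yao, started at the origin, on consistent proximal split feasibility problems. The output has norm less than twice the minimum, assumed nonzero. The factor 2 is sharp for every admissible parameter sequence, even at arbitrarily late stops. For under-relaxed parameters we decide exactly when stopping is possible, provided that the solution set is a planar convex body or a convex body of revolution about an axis through the origin. No problem with that solution set causes a stop if and only if the boundary arc facing the origin is at least as long as each of the two tangent segments. For balls we also determine all limits of late outputs.

**Keywords:** proximal split feasibility problem; self-adaptive step size; finite termination; minimum-norm solution; involute

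**MSC:** 47J25; 90C25; 52A10

## 1. Introduction

Let $\mathcal A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. Let $\varphi$ and $\phi$ be proper, convex, lower semicontinuous functions on $\mathcal H_1$ and $\mathcal H_2$. The proximal split feasibility problem of Moudafi and Thakur [1] asks for a point of
$$\Gamma=\{x\in\arg\min\varphi:\ \mathcal Ax\in\arg\min\phi\}.$$
Indicator functions give the split feasibility problem of Censor and Elfving [2]. We assume throughout that $\Gamma\ne\emptyset$ and $0\notin\Gamma$, and we put $z=\mathrm{proj}_\Gamma(0)$.

For $\epsilon>0$, define
$$v(y)=(I-\mathrm{prox}_{\epsilon\varphi})y+\mathcal A^*(I-\mathrm{prox}_{\epsilon\phi})\mathcal Ay,$$
$$r(y)^2=\|(I-\mathrm{prox}_{\epsilon\varphi})y\|^2+\|(I-\mathrm{prox}_{\epsilon\phi})\mathcal Ay\|^2.$$
Step sizes of the form $r^2/\|v\|^2$ go back to Polyak [3] and López et al. [4]. Zhu and Yao [5] observed that the denominator can vanish in the method of Shehu and Iyiola [6], and they resolved this by a stopping test. Their minimum-norm algorithm, started at the origin, is as follows.

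1. Set $x_0=0$ and $n=0$.
2. Compute $y_n=(1-\zeta_n)x_n$.
3. If $v(y_n)=0$, stop and return $y_n$.
4. Otherwise compute
$$x_{n+1}=y_n-\rho_ns(y_n),\qquad s(y)=\frac{r(y)^2}{\|v(y)\|^2}\,v(y),\tag{1}$$
increase $n$ by one, and go to Step 2.

In the notation of [5], $\rho_n=\vartheta_n\tau_n/2$. We fix parameters that are *admissible*, meaning that
$$\zeta_n\in(0,1),\quad \zeta_n\to0,\quad \sum\zeta_n=\infty,\qquad \rho_n\in(0,2),\quad \inf\rho_n>0.$$
This covers conditions (C1)–(C3) of [5] with all $\tau_n<4$. The parameters are *under-relaxed* if $\rho_n<1$ for all $n$. This holds in [5] whenever $\tau_n\le2$ for all $n$.

**Remark 1.** Corollary 1 of [5] gives $x_n\to z$ under the hypothesis that the algorithm never stops. For a terminating run, [5] says only that the output lies in $\Gamma$. This leaves two questions. For which solution sets can the hypothesis be removed? When it fails, how far from $z$ can the output be?

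We obtain the following answers.

- For planar bodies and bodies of revolution about an axis through $0$, with under-relaxed parameters, a comparison of lengths decides whether the hypothesis can be removed (Theorem 1).
- Every output has norm less than $2\|z\|$, and no admissible parameters improve this constant (Corollary 1).
- For a ball with centre $c$ and radius $R$ in dimension at least two, the under-relaxed algorithm can stop exactly when $\|c\|/R>2.5365\ldots$ (Corollary 2). Its late outputs then fill an explicit spherical zone (Theorem 2).
- For any body inside such a ball with $\|c\|/R\ge4.6033\ldots$, the whole far side consists of late outputs. For under-relaxed parameters this constant is sharp (Corollary 3).

**Remark 2.** Finite termination by over-relaxation is classical; see Motzkin and Schoenberg [7] and Kolobov, Reich and Zalas [8]. The under-relaxed algorithm stops for a different reason: an iterate travels behind $\Gamma$, and Step 2 pulls it in. Worst-case examples for Polyak's step, such as those in [9], concern rates rather than the choice of solution. Our geometric tools come from the study of steepest descent curves. Manselli and Pucci [10] used perimeters of convex hulls, and Longinetti, Manselli and Venturi [11] used involutes as barriers. We show that such a barrier survives Step 2 and that the algorithm can follow it.

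## 2. Preliminaries

An *instance* is a choice of $\mathcal H_2,\mathcal A,\varphi,\phi,\epsilon$. A point $w$ is a *late output* for $\Gamma$ if, for every $\eta>0$ and every $N_0$, some instance with solution set $\Gamma$ makes the algorithm stop at a step $N\ge N_0$ with $\|y_N-w\|<\eta$. The instance may depend on $\eta$, $N_0$ and the parameters. The set $\Omega(\Gamma)$ of late outputs is closed.

A *body* is a bounded closed convex set with nonempty interior that does not contain $0$. A *rear point* of a body $\Gamma$ is its farthest point on some ray from $0$. Define the open sets
$$V=\{\lambda p:\lambda>0,\ p\in\operatorname{int}\Gamma\},\qquad \Sigma=\{\lambda p:\lambda>1,\ p\in\operatorname{int}\Gamma\}\setminus\Gamma.$$
Thus $\Sigma$ is the shadow of $\Gamma$.

For $x\in V$, let $\mathrm{rear}(x)$ be the rear point on the ray through $x$. This map is continuous, because $x\mapsto\inf\{\lambda>0:x\in\lambda\Gamma\}$ is positive, convex and locally bounded on $V$. Every rear point is a limit of rear points in $V$, as one sees by turning its ray toward an interior point.

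Firm nonexpansiveness gives $\langle v(y),y-p\rangle\ge r(y)^2$ for $p\in\Gamma$; see [5, (11)]. Hence $v(y)=0$ if and only if $y\in\Gamma$, and
$$\langle s(y),y-p\rangle\ge\|s(y)\|^2>0\qquad(y\notin\Gamma,\ p\in\Gamma).\tag{2}$$

**Lemma 1.** *Every run has the following properties.*

*(i) $\|x_n-z\|<\|z\|$ and $\|y_n-z\|<\|z\|$ for $n\ge1$.*

*(ii) If $\rho_n<1$, then $\langle x_{n+1}-y_n,p-x\rangle>0$ for all $x\in[y_n,x_{n+1}]$ and $p\in\Gamma$. In particular, this segment misses $\Gamma$.*

*(iii) If $\Gamma$ is a body, the run stops at step $N$, and $\rho_{N-1}<1$, then $[x_N,y_N]$ contains a rear point. This point lies within $2\zeta_N\|z\|$ of $y_N$.*

**Proof.** By (2),
$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\rho_n(2-\rho_n)\|s(y_n)\|^2.$$
Also $\|y_n-z\|\le(1-\zeta_n)\|x_n-z\|+\zeta_n\|z\|$, so (i) follows by induction.

If $x=y_n-\lambda s(y_n)$ with $0\le\lambda<1$, then (2) gives $\langle s(y_n),x-p\rangle>0$. This proves (ii).

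In (iii), we have $x_N\notin\Gamma$ by (ii), whereas $(1-\zeta_N)x_N\in\Gamma$. Finally, $\|x_N\|<2\|z\|$ by (i). $\square$

The next lemma lets us build examples from Polyak's step for an arbitrary convex function.

**Lemma 2.** *Let $\Gamma\subset\mathcal H_1$ be nonempty, closed and convex. Let $\psi$ be continuous and convex, with $\psi\le0$ on $\Gamma$. Suppose that $\psi$ is positive and differentiable at $y_0,\dots,y_{N-1}$. Then some instance with solution set $\Gamma$ satisfies*
$$s(y_n)=\frac{\psi(y_n)}{\|\nabla\psi(y_n)\|^2}\nabla\psi(y_n)\qquad(n<N).\tag{3}$$
*One can take $\mathcal H_2=\mathcal H_1\times\mathbb R$, $\mathcal Ax=(x,0)$, $\varphi=0$, and $\phi$ the indicator of a closed convex set $Q$. If $\Gamma$ is polyhedral, $Q$ can be chosen polyhedral.*

**Proof.** Put $g_n=\nabla\psi(y_n)\ne0$ and $T_n(x)=\psi(y_n)+\langle g_n,x-y_n\rangle$, so that $T_n\le\psi$. Write $\Gamma=\{\chi\le0\}$ with $\chi$ continuous and convex, and polyhedral if $\Gamma$ is. Scale $\chi$ so that $\chi(y_n)<\psi(y_n)$ for all $n<N$.

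The function $\Psi=\max\{\chi,T_0,\dots,T_{N-1}\}$ satisfies $\{\Psi\le0\}=\Gamma$. If $T_i(y_n)=\psi(y_n)$, then $g_i\in\partial\psi(y_n)$, and hence $T_i=T_n$. Therefore $\Psi=T_n$ near $y_n$.

Let $Q$ be the epigraph of $t\Psi$, where $t>0$. The projection of $(y_n,0)$ onto the epigraph of $tT_n$ is
$$(y_n-\lambda tg_n,\ \lambda),\qquad \lambda=\frac{t\psi(y_n)}{1+t^2\|g_n\|^2}.$$
For small $t$ this point belongs to $Q$ for every $n<N$, so it is also the projection onto $Q$. Thus $v(y_n)=\lambda tg_n$ and $r(y_n)^2=\lambda^2(1+t^2\|g_n\|^2)$, which gives (3). $\square$

We next collect some elementary facts about a body $\Gamma\subset\mathbb R^2$; see [12] for support functions. Put
$$\mathbf n(\theta)=(\cos\theta,\sin\theta),\qquad \mathbf t(\theta)=(-\sin\theta,\cos\theta),\qquad h(\theta)=\max_{p\in\Gamma}\langle\mathbf n(\theta),p\rangle.$$
Let $p(\theta)$ be the maximizer that lies farthest in the direction $\mathbf t(\theta)$. Then $p=h\mathbf n+h'_+\mathbf t$. For $\lambda>0$ and $0<\theta'-\theta<\pi$,
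$$\langle\mathbf n(\theta),p(\theta')+\lambda\mathbf t(\theta')\rangle\le h(\theta)-\lambda\sin(\theta'-\theta)<h(\theta).\tag{4}$$

If $x\notin\Gamma$, the set $x-\Gamma$ generates a sector with angle in $(0,\pi)$. Hence, modulo $2\pi$, the function $\langle\mathbf n,x\rangle-h$ is positive on an interval $(\alpha,\beta)$ of length less than $\pi$ and negative outside its closure. The endpoints depend continuously on $x$, and
$$x=p(\alpha)+\lambda\mathbf t(\alpha)\quad\text{for some }\lambda>0.\tag{5}$$
Fix such an interval $(\alpha_0,\beta_0)$ for $x=0$. Then
$$V=\{x:\langle\mathbf n(\alpha_0),x\rangle<0,\ \langle\mathbf n(\beta_0),x\rangle<0\}.$$

Let $a$ and $b$ be the rear points on the tangent rays with normals $\mathbf n(\alpha_0)$ and $\mathbf n(\beta_0)$. Thus $b=p(\beta_0)=\|b\|\mathbf t(\beta_0)$. Let $L$ be the length of the boundary arc from $a$ to $b$ that faces the origin. Define
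$$k(\theta)=-\int_{\alpha_0}^{\theta}h,\qquad \mu=k-h'_+,\qquad \xi=h\mathbf n+k\mathbf t=p+\mu\mathbf t.$$
Up to a constant, $-\mu(\theta)$ is the arc length along $\partial\Gamma$ to $p(\theta)$. So $\mu$ is nonincreasing and right-continuous. While $\mu>0$, the curve $\xi$ is the involute traced by the free end of the string $[a,0]$ as it is wound onto $\Gamma$.

By Cauchy's perimeter formula, $k(\beta_0)$ is the perimeter of $\operatorname{conv}(\Gamma\cup\{0\})$ minus that of $\Gamma$. This difference is $\|a\|+\|b\|-L$, so
$$\mu(\beta_0)=\|a\|-L.\tag{6}$$
The signs of $h$ give $k\ge0$ on $[\beta_0-2\pi,\beta_0]$. Moreover, $k(\theta-2\pi)-k(\theta)$ is the perimeter of $\Gamma$. Therefore
$$k\ge0\quad\text{on }(-\infty,\beta_0].\tag{7}$$

## 3. Main Results

Let $\Gamma\subset\mathcal H_1$ be a body. Given points $0=q_0,q_1,\dots,q_K$ with $e_j=q_{j-1}-q_j\ne0$, put
$$\ell_j(x)=\langle x-q_j,e_j\rangle/\|e_j\|^2\qquad(1\le j\le K).$$
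We call these points a *chain* if $\ell_j\le0$ on $\Gamma$ for all $j$, and $\ell_j(q_i)<0$ whenever $i>j$.

**Lemma 3.** *If a chain ends at $q_K\in\Sigma$, then $\mathrm{rear}(q_K)\in\Omega(\Gamma)$.*

**Proof.** By Lemma 2, it suffices to construct a suitable $\psi$ and to run the algorithm with the steps (3).

Fix $\lambda_0\in(0,1)$ with $\lambda_0q_K\in\operatorname{int}\Gamma$. Since $\ell_K(\lambda_0q_K)<0=\ell_K(q_K)$, we have $\ell_K(0)<0$. In particular, $K\ge2$. Put $\kappa=\inf\rho_n/2$.

Take a small $\delta>0$, and a number $\delta'\in(0,\delta]$ to be fixed below. Define
$$\psi_0=\max_j(\sigma_j\ell_j)_+^2,$$
where $\sigma_1=1$, $\sigma_2\in[\delta'/2,\delta']$, and $\sigma_{j+1}/\sigma_j\in[\delta/2,\delta]$ for $j\ge2$. Call $j$ *active* at $y$ if $\sigma_j\ell_j(y)$ is positive and exceeds all the other values $\sigma_i\ell_i(y)$. The step for $\psi_0$ is then
$$x_{n+1}=y_n-\tfrac12\rho_n\ell_j(y_n)e_j.\tag{8}$$

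The weights do not appear in (8). So all possible iterates belong to a countable set that is independent of the weights. By avoiding a null set of weights, we exclude ties between positive values on that set. The iteration is then defined until $\psi_0(y_n)=0$. As in Lemma 1(i), its iterates have norm at most $2\|z\|$. Constants in $O(\cdot)$ below depend only on $\Gamma$, the chain, $\lambda_0$ and $\kappa$.

*Step 1: waiting near $q_1$.* Index $1$ is active at $y_0=0$. While it remains active, $y_n=q_1+t_ne_1$, where
$$t_0=1,\qquad t_{n+1}=\zeta_{n+1}+(1-\zeta_{n+1})(1-\rho_n/2)t_n.$$
This sequence is positive, tends to $0$, and is independent of the weights. Since $\ell_2(q_1)=1$, there is a first time $n_1$ at which index $1$ is not active. At that time $t_{n_1}=O(\delta')$. Hence $y_{n_1}=q_1+O(\delta)$ and index $2$ is active. It also follows that $n_1\to\infty$ as $\delta'\to0$.

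Choose $M$ with $(1-\kappa)^M\le\delta^2$. Then fix $\delta'$ so small that $n_1\ge N_0$ and $\zeta_n\le\delta^2/M$ for all $n\ge n_1$.

*Step 2: following the chain.* Suppose that an index $j\ge2$ is active at an iterate $y'=q_{j-1}+O(\delta)$, at a time not earlier than $n_1$. The maps (8) are affine and nonexpansive. Also, $M$ multiplications by factors $1-\zeta_n$ cause a total displacement $O(\delta^2)$. So after $i$ consecutive steps with index $j$, where $1\le i\le M$, the iterate $y$ satisfies
$$y=q_j+\pi_ie_j+O(\delta),\qquad \ell_j(y)=\pi_i\ell_j(y')+O(\delta^2).\tag{9}$$
Here $\pi_i\in(0,(1-\kappa)^i]$ is the product of the factors $1-\rho_n/2$. For $j'<j$,
$$\ell_{j'}(q_j+\pi_ie_j)=\pi_i\ell_{j'}(q_{j-1})+(1-\pi_i)\ell_{j'}(q_j)\le\kappa\ell_{j'}(q_j)<0.$$
Thus $\ell_{j'}(y)<0$ when $\delta$ is small.

Let $j<K$. For $i=M$, (9) would give $\ell_j(y)=O(\delta^2)$ and $\ell_{j+1}(y)\ge1/2$. So index $j$ ceases to be active after at most $M$ steps. At that moment $\ell_j(y)\le O(\delta)$, and (9) gives $y=q_j+O(\delta)$. The value $\sigma_{j+1}\ell_{j+1}(y)$ is then positive and exceeds all values with higher index. Hence $j+1$ is active. By induction, we reach index $K$.

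*Step 3: entering $\{\psi_0=0\}$.* If $\ell_K$ becomes nonpositive within $M$ steps, then (9) shows that this happens at a point $q_K+O(\delta)$. Otherwise, after $M$ steps we have $y=q_K+O(\delta)$ and $\ell_K(y)=O(\delta^2)$. Each further step with index $K$ satisfies
$$\ell_K(y_{n+1})\le(1-\kappa)\ell_K(y_n)-\zeta_{n+1}|\ell_K(0)|.$$
Over these further steps, both $\sum\ell_K(y_n)$ and $\sum\zeta_{n+1}$ are therefore $O(\delta^2)$. So is the total displacement, and the other functions $\ell_j$ stay negative. Since $\sum\zeta_n=\infty$, there are only finitely many such steps.

In either case there is a first time $m$ with $\psi_0(y_m)=0$, and $y_m=q_K+O(\delta)\in\Sigma$.

*Step 4: drifting into $\Gamma$.* Consider
$$\bar y_n=y_m\prod_{i=m+1}^n(1-\zeta_i)\qquad(n\ge m).$$
These points move toward $0$ in increments $O(\delta^2)$. For small $\delta$, the set $\Gamma$ contains a ball of fixed radius about $\lambda_0y_m$. Hence there is a first $N'$ with $\bar y_{N'}\in\operatorname{int}\Gamma$. Every $\bar y_n\in\Gamma$ with $n\le N'$ lies within $O(\delta^2)$ of $\mathrm{rear}(y_m)$. By convexity, $\ell_j(\bar y_n)<0$ for all $j$ and all $m<n\le N'$.

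Now put
$$\psi=\max\{\psi_0,\ \sigma\operatorname{dist}(\cdot,\Gamma)^\nu\}.$$
Given $\nu\ge2$, choose $\sigma>0$ so small that $\psi=\psi_0$ near $y_0,\dots,y_{m-1}$. At a point $y_n\notin\Gamma$ with $\psi_0(y_n)=0$, the step for $\psi$ is
$$x_{n+1}=y_n-\frac{\rho_n}{\nu}\bigl(y_n-\mathrm{proj}_\Gamma y_n\bigr).$$
For large $\nu$, the iterates therefore follow the points $\bar y_n$, $m\le n\le N'$, as closely as we wish until they enter $\Gamma$. They enter it at some time $N\in(m,N']$, and $y_N=\mathrm{rear}(y_m)+O(\delta^2)$.

Lemma 2 realizes this run. Letting $\delta\to0$ completes the proof. $\square$

In the next two lemmas, $\Gamma$ is a planar body. Call a Lipschitz path $x(\cdot)$ in $\mathbb R^2\setminus\Gamma$ *permitted* if, at almost every time, either $\dot x$ is a nonpositive multiple of $x$, or
$$\langle\dot x,p-x\rangle\ge0\quad\text{for all }p\in\Gamma.\tag{10}$$
Along such a path, choose $\alpha$ and $\beta$ continuously, and put $S=\langle\mathbf t(\alpha),x\rangle-k(\alpha)$.

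**Lemma 4.** *Suppose that $k\ge0$ on $(-\infty,\theta_*]$ and $\mu(\theta_*)\le0$. If a permitted path starts with $\alpha<\theta_*$ and $S\le0$, then $\alpha<\theta_*$ along the whole path.*

**Proof.** The function $G(\theta,x)=\langle\mathbf t(\theta),x\rangle-k(\theta)$ has derivative
$$\partial_\theta G=h(\theta)-\langle\mathbf n(\theta),x\rangle,$$
which changes from positive to negative at $\theta=\alpha$. Locally in $x$, therefore, $S$ is the maximum of $G(\cdot,x)$ over a fixed compact interval, with unique maximizer $\alpha$. This maximum is convex and differentiable in $x$, with gradient $\mathbf t(\alpha)$. Thus $S$ is locally Lipschitz along the path, and $\dot S=\langle\mathbf t(\alpha),\dot x\rangle$ almost everywhere.

If (10) holds, then (5) gives $\dot S\le0$. If $\dot x=-\lambda x$ with $\lambda\ge0$, then $\dot S=-\lambda(S+k(\alpha))$. This is nonpositive when $S>0$ and $\alpha\le\theta_*$. Hence $S\le0$ up to and including the first time at which $\alpha=\theta_*$. At such a time, however, (5) would give $S>-\mu(\theta_*)\ge0$. $\square$

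**Lemma 5.** *Let $\beta_0<\theta_*\le\beta_0+\pi$ and $\mu(\theta_*)>0$. Suppose that $\xi(\theta)\in V$ whenever $\alpha_0+\pi\le\theta\le\theta_*$. Then $\xi(\theta_*)$ lies in $\Sigma$ and is a limit of endpoints of chains.*

**Proof.** Let $\theta\in(\beta_0,\theta_*]$. Since $\mu(\theta)>0$, we have $\xi(\theta)\notin\Gamma$. Also $\xi(\theta)\in V$, by (4) if $\theta<\alpha_0+\pi$ and by hypothesis otherwise. Write $\xi(\theta)=\lambda p$ with $\lambda>0$ and $p\in\operatorname{int}\Gamma$. Then
$$0<h(\theta)=\lambda\langle\mathbf n(\theta),p\rangle<\lambda h(\theta).$$
So $\lambda>1$, and $\xi(\theta)\in\Sigma$.

Put $\eta=(\theta_*-\alpha_0)/K$ and $\theta_j=\alpha_0+j\eta$. Write $h_j,\mathbf n_j,\mathbf t_j$ for the values at $\theta_j$. Starting from $q_0=0$, let $q_j$ be the projection of $q_{j-1}$ onto the line $\langle\mathbf n_j,\cdot\rangle=h_j$. Then $q_j=h_j\mathbf n_j+k_j\mathbf t_j$, where
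$$k_0=0,\qquad k_j=k_{j-1}\cos\eta-h_{j-1}\sin\eta.$$
Since $h$ is Lipschitz, $k_j=k(\theta_j)+O(\eta)$ uniformly in $j$. Thus $q_j=\xi(\theta_j)+O(\eta)$. As $\mu(\theta_j)\ge\mu(\theta_*)>0$, for large $K$ we have $q_j=p(\theta_j)+\mu_j\mathbf t_j$ with $\mu_j>0$.

We claim that
$$\langle\mathbf n_j,q_i\rangle<h_j\qquad(0\le j<i\le K).\tag{11}$$
If $\theta_i-\theta_j<\pi$, this is (4). Otherwise $\theta_j\le\beta_0$, so $h_j\le0$. In that case also $\theta_i\in[\alpha_0+\pi,\theta_*]$, so $q_i\in\Sigma$ for large $K$, by compactness. Writing $q_i=\lambda p$ with $\lambda>1$ and $p\in\operatorname{int}\Gamma$, we get $\langle\mathbf n_j,q_i\rangle<\lambda h_j\le h_j$.

Finally, write $q_{j-1}-q_j=c_j\mathbf n_j$. Taking the inner product with $\mathbf n_{j-1}$ and using (11) gives $c_j\cos\eta>0$. So $\ell_j$ is a positive multiple of $\langle\mathbf n_j,\cdot\rangle-h_j$. By (11), the points $q_j$ form a chain. $\square$

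A *body of revolution* is a body, in a space of dimension at least two, that is invariant under all orthogonal maps fixing a unit vector $e$. Let $\Gamma_0$ be its section by a plane containing the axis $\mathbb Re$. Then $x\in\Gamma$ if and only if $\Pi(x)\in\Gamma_0$, where
$$\Pi(x)=\bigl(\langle e,x\rangle,\ \|x-\langle e,x\rangle e\|\bigr).$$
For such a body, $a$, $b$ and $L$ refer to $\Gamma_0$.

**Theorem 1.** *Let $\Gamma$ be a body in $\mathcal H_1=\mathbb R^2$, or a body of revolution.*

*(i) If $\max\{\|a\|,\|b\|\}>L$, then some rear point of $\Gamma$ is a late output.*

*(ii) If $\max\{\|a\|,\|b\|\}\le L$ and the parameters are under-relaxed, then the algorithm does not stop on any instance with solution set $\Gamma$.*

**Proof.** We first treat the plane.

(i) After a reflection, we may assume that $\|a\|>L$. By (6) and right-continuity, $\mu(\theta_*)>0$ for some $\theta_*\in(\beta_0,\alpha_0+\pi)$. Lemma 5 gives a chain ending in the open set $\Sigma$, and Lemma 3 applies.

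(ii) Consider a permitted path from $0$, starting with $(\alpha,\beta)=(\alpha_0,\beta_0)$ and $S=0$. By (6) and (7), Lemma 4 applies with $\theta_*=\beta_0$. So $\alpha<\beta_0$ along the path. The reflected argument uses $\|b\|\le L$ and gives $\beta>\alpha_0$.

At every point $x$ of the path, the intervals $(\alpha,\beta)$ and $(\alpha_0,\beta_0)$ thus overlap. A common angle gives an open half-plane that contains $x$ and $0$ and misses $\Gamma$. Hence $[0,x]\cap\Gamma=\emptyset$.

Suppose that the polygon $y_0x_1y_1\cdots x_ny_n$ is permitted. By Lemma 1(ii), it remains permitted when extended to $x_{n+1}$. Then $[0,x_{n+1}]$ misses $\Gamma$, so its extension to $y_{n+1}$ is permitted too. By induction, no $y_n$ lies in $\Gamma$.

Now let $\Gamma$ be a body of revolution. By symmetry and convexity, its orthogonal projection onto the plane of $\Gamma_0$ is $\Gamma_0$. So a chain for $\Gamma_0$ is a chain for $\Gamma$. Interior points of $\Gamma_0$ are interior points of $\Gamma$, and (i) follows.

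For (ii), apply $\Pi$ to the polygon. Radial segments are mapped to radial segments. At a point $x$ off the axis, the velocity of $\Pi(x)$ is the projection of $\dot x$ onto the plane spanned by $e$ and $x$. Thus (10) for $\Gamma$ implies (10) for $\Gamma_0$. A segment either lies in the axis, where this implication is immediate, or meets it at most once. The planar induction therefore applies to the image polygon. $\square$

**Corollary 1.** *On every instance, an output $y_N$ satisfies $\|y_N\|<2\|z\|$. For all admissible parameters, every $\eta>0$ and every $N_0$, there is a polyhedral split feasibility problem, with an isometry $\mathcal A:\mathbb R^2\to\mathbb R^3$, on which the algorithm stops at a step $N\ge N_0$ with $\|y_N\|>(2-\eta)\|z\|$.*

**Proof.** The upper bound follows from Lemma 1(i). Let $0<\lambda<1$, and let $\Gamma$ be the triangle with vertices $z=(1,0)$ and $(1+\lambda,\pm t)$. For small $t>0$,
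$$L=2\sqrt{\lambda^2+t^2}<1+\lambda\le\|a\|.$$
All rear points have first coordinate $1+\lambda$. Take $\lambda>1-\eta$ and apply Theorem 1(i), whose instances are those of Lemma 2. $\square$

From now on let $\dim\mathcal H_1\ge2$, and let $B$ be the closed ball with centre $c$ and radius $R<D=\|c\|$. Put
$$\omega=\arccos(R/D),\qquad \omega^*=\min\{\pi,\ \tan\omega-\omega\}.$$

**Corollary 2.** *Let the parameters be under-relaxed. The algorithm stops on some instance with solution set $B$ if and only if $\tan\omega>2\omega$, that is, $D/R>2.5365\ldots$*

**Proof.** Here $\|a\|=\|b\|=R\tan\omega$ and $L=2R\omega$. $\square$

**Theorem 2.** *Let $\tan\omega>2\omega$. Let $Z$ be the set of $w\in\partial B$ for which the angle between $w-c$ and $-c$ lies in $[\omega,\omega^*]$. Then $Z\subset\Omega(B)$. If the parameters are under-relaxed, then $\Omega(B)=Z$.*

**Proof.** In a plane containing $0$ and $c$, choose coordinates with $c=(-D,0)$. Then $\alpha_0=-\omega$, $\beta_0=\omega$, and
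$$p(\theta)=c+R\mathbf n(\theta),\qquad \mu(\theta)=R(\tan\omega-\omega-\theta),\qquad k(\theta)=\mu(\theta)+D\sin\theta.$$

The second coordinate of $\xi(\theta)$ is $R\sin\theta+\mu(\theta)\cos\theta$, which is positive at $\theta=\omega$. Let $\bar\theta$ be its first zero in $(\omega,\omega^*]$, or let $\bar\theta=\omega^*$ if there is none. For $\omega<\theta<\bar\theta$, positivity of this coordinate and (4) give
$$\langle\mathbf n(-\omega),\xi(\theta)\rangle<\langle\mathbf n(\omega),\xi(\theta)\rangle<0.$$
So $\xi(\theta)\in V$, and Lemma 5 applies to every $\theta_*\in(\omega,\bar\theta)$.

The point $\xi(\omega)$ lies on the ray through $p(\omega)$. If the zero exists, as it does when $\omega^*=\pi$, then $\xi(\bar\theta)$ lies on the ray through $c$. Otherwise $\xi(\bar\theta)=p(\omega^*)$. By continuity we obtain the following statement.

$(*)$ *For $\omega<\gamma<\omega^*$, the ray through $p(\gamma)$ contains a point of the shadow of $B$ that is a limit of endpoints of chains for $B$.*

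Lemma 3 and the continuity of $\mathrm{rear}$ give $p(\gamma)\in\Omega(B)$. The plane was arbitrary and $\Omega(B)$ is closed, so $Z\subset\Omega(B)$.

Now let the parameters be under-relaxed. The rear points of $B$ are the boundary points with angle at least $\omega$. So Lemma 1(iii) proves the reverse inclusion when $\omega^*=\pi$.

Suppose that $\omega^*<\pi$. Then $\mu(\omega^*)=0$, and $k\ge0$ on $(-\infty,\omega^*]$ by (7) and the formula for $k$. Map the polygon of a terminating run into the upper half-plane by $\Pi$, with $e=-c/D$. Write its points outside the disc as $c+d\,\mathbf n(\gamma)$, with $d>R$ and $\gamma\in[0,\pi]$. We may take
$$\alpha=\gamma-\arccos(R/d),\qquad S=\sqrt{d^2-R^2}-\mu(\alpha).$$

The polygon meets the disc only on radial segments. If such a segment passes through the disc, it leaves at a point with $\gamma\le\omega$. Just after that point, $\alpha<\omega^*$ and $S<0$. At the origin, $\alpha=-\omega$ and $S=0$. Lemma 4 therefore gives $\alpha<\omega^*$ on every part of the polygon outside the disc.

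The final entry point is a rear point, and letting $d\to R$ shows that its angle is at most $\omega^*$. So it belongs to $Z$, and $\operatorname{dist}(y_N,Z)\le2\zeta_N\|z\|$. Since $\zeta_N\to0$, we conclude that $\Omega(B)\subset Z$. $\square$

The next consequence needs no symmetry of the solution set.

**Corollary 3.** *Suppose that $\tan\omega-\omega\ge\pi$, that is, $D/R\ge4.6033\ldots$ Then every rear point of every body $\Gamma\subset B$ is a late output. For under-relaxed parameters, $\Omega(\Gamma)$ is exactly the closure of the set of rear points, and the constant cannot be lowered.*

**Proof.** Every chain for $B$ is a chain for $\Gamma$. A ray that meets $\operatorname{int}\Gamma$ and misses $c$ is one of the rays in $(*)$. The point given by $(*)$ then lies in the shadow of $\Gamma$. By Lemma 3 and continuity, the rear point of $\Gamma$ on this ray belongs to $\Omega(\Gamma)$. Such points are dense among all rear points.

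For under-relaxed parameters, Lemma 1(iii) gives the reverse inclusion. If $\tan\omega-\omega<\pi$, then Corollary 2 and Theorem 2 show that the farthest point of $B$ is not a late output for $B$. $\square$

**Remark 3.** Theorem 1(ii) needs a restriction on $\rho_n$. If $\rho_{N-1}(1-\zeta_N)>1$ for some $N\ge1$, then every nonempty closed convex $\Gamma$ with $0\notin\Gamma$ has an instance that stops at step $N$.

To see this, put $u_0=0$ and $u_n=t^{N-n}$ for $1\le n\le N$, and define
$$c_n=u_n+\frac1{\rho_n}\Bigl(\frac{u_{n+1}}{1-\zeta_{n+1}}-u_n\Bigr)\qquad(n<N).$$
For small $t>0$ we have $c_n>u_n$ and $c_0<\dots<c_{N-1}<1$. For $n<N-1$, choose $d_n\in(u_n,\min\{u_{n+1},c_n\})$, and define $\lambda_0=1$ and $\lambda_{n+1}(c_{n+1}-d_n)=\lambda_n(c_n-d_n)$. The positive numbers $\lambda_n$ decrease and the crossing points $d_n$ increase. Hence
$$\psi(x)=\max_{n<N}\lambda_n\bigl(c_n-\langle x,z\rangle/\|z\|^2\bigr)$$
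equals its $n$th term near $u_nz$. It is also negative on $\Gamma$. Lemma 2 gives a run with $y_n=u_nz$, which stops at $y_N=z$.

We have not determined the stopping criterion for $\rho_n\equiv1$, or for general bodies in dimension at least three outside the range of Corollary 3.

## References

1. Moudafi, A.; Thakur, B.S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.* **2014**, *8*, 2099–2110.
2. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
3. Polyak, B.T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **1969**, *9*, 14–29.
4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.-K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Zhu, L.-J.; Yao, Y. An iterative approach to the solutions of proximal split feasibility problems. *Mathematics* **2019**, *7*, 145.
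6. Shehu, Y.; Iyiola, O.S. Strong convergence result for proximal split feasibility problem in Hilbert spaces. *Optimization* **2017**, *66*, 2275–2290.
7. Motzkin, T.S.; Schoenberg, I.J. The relaxation method for linear inequalities. *Canad. J. Math.* **1954**, *6*, 393–404.
8. Kolobov, V.I.; Reich, S.; Zalas, R. Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471.
9. He, C.; Gao, W.; Jiang, B.; Udell, M.; Zhang, S. New results on the Polyak stepsize: Tight convergence analysis and universal function classes. arXiv:2512.06231.
10. Manselli, P.; Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **1991**, *38*, 211–227.
11. Longinetti, M.; Manselli, P.; Venturi, A. Bounding regions to plane steepest descent curves of quasiconvex families. *J. Appl. Math.* **2016**, 4873276.
12. Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2014.
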